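# On the Cost of Separating Modal from Tense Reasoning in Nested Sequent Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shallow nested sequent calculi of Goré, Postniece and Tiu prove the theorems of a modal logic inside its tense extension. For logics given by finitely many Scott-Lemmon axioms this extension is conservative, and we ask what it costs to remove the past operators from a proof of a modal formula. We first give a syntactic proof of conservativity. It turns a tense Hilbert proof with $N$ lines into a modal one whose number of lines is at most a tower of exponentials of height $O(N)$. We then show that, for each axiom $\Box X\to\Box^j\Diamond X$ with $j\ge3$, a tower of linear height is necessary, even if the modal proof may use the substitution rule. For the same axioms, cut elimination in the shallow calculus is non-elementary, and so is the elimination of just those cuts that mention the past.

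## 1. Introduction

A display calculus for a modal logic contains more than the logic itself. To bring a nested node to the root, it needs a structural connective for the past, and so it is really a calculus for tense logic [13, 14]. Goré, Postniece and Tiu [9] study this situation for nested sequents. They give a shallow calculus, with cut elimination, for every extension of the tense logic $Kt$ by Scott-Lemmon axioms. For some extensions they also give a deep calculus with the *separation property*: its modal rules suffice for its modal theorems. A tense proof of a modal formula can then be made modal by eliminating its cuts and passing to the deep calculus.

We ask how much longer a proof must become when the past is removed from it. For a finite set $\mathbf{SL}$ of Scott-Lemmon axioms, let $\mathrm{cost}_{\mathbf{SL}}(N)$ be the least $M$ such that every modal formula with a Hilbert proof of at most $N$ lines in $Kt+\mathbf{SL}$ has one of at most $M$ lines in $K+\mathbf{SL}$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

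*Past structures and past formulae.* The past enters a shallow derivation of a modal formula in two ways: through the structural connective $\bullet$, and through cut formulae. The first turns out to be harmless. The edges of a sequent can be labelled with modal formulae in a way that the display postulates do not disturb, and this yields a modal proof of polynomial length. The second is not harmless. The formula $\blacklozenge B$ defines the set of successors of the $B$-worlds. One instance of an axiom can say that this set is closed under some operation, whereas a modal proof may need a new instance for each application of the operation.

*Long computations with short termination proofs.* To exploit this difference we use a process that builds a sequence of cells with backward pointers. If its pointer chains have length $O(n)$, then it terminates, and tense logic proves this in $O(n)$ lines. Yet it can run for $\mathrm{tow}(n)$ steps. The process is adapted from Coquand's interaction sequences [7].

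*Summary of results.*

- For every finite $\mathbf{SL}$, a shallow derivation of a modal formula whose cuts are all modal translates into a modal Hilbert proof of polynomial length (Theorem 3.2). Hence $\mathrm{cost}_{\mathbf{SL}}(N)\le\mathrm{tow}(O(N))$ (Theorem 3.4).
- For the single axiom $\Box X\to\Box^j\Diamond X$, where $j\ge 3$ is fixed, the cost is $\mathrm{tow}(\Theta(N))$. The lower bound persists if modal proofs may use the substitution rule (Theorem 6.4). For $j\le1$ the cost is at most exponential (Proposition 3.5).
- For the same axioms with $j\geq3$, there are modal formulae with shallow derivations of height $O(n)$ and size $2^{O(n)}$ whose cut-free derivations all have at least $\mathrm{tow}(n)$ inferences. Allowing cuts on modal formulae does not help (Corollary 6.5).

The closest earlier results we know of are the exponential lower bounds and speed-ups of Hrubeš [11] and Jeřábek [12]; see Section 7.

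*Outline of the paper.* Section 2 fixes the proof systems, and Section 3 proves the upper bounds. Section 4 constructs long pointer sequences. Section 5 describes such sequences by modal formulae and gives the short tense proofs. Section 6 proves the lower bound. Section 7 discusses related and future work.

## 2. Tense logic and its proof systems

Formulae are built from atoms with $\bot,\to,\Box,\blacksquare$. The other connectives, including $\Diamond$ and $\blacklozenge$, are abbreviations. In a Kripke model, $\Box$ ranges over $R$-successors and $\blacksquare$ over $R$-predecessors. A formula is *modal* if it does not contain $\blacksquare$. Its *depth* is the height of its syntax tree.

The Hilbert system $\mathbf{HK}$ has a finite complete set of classical axiom schemes, the distribution axiom for $\Box$, modus ponens and necessitation. It uses only modal formulae. The system $\mathbf{HKt}$ adds distribution and necessitation for $\blacksquare$, and the schemes $X\to\Box\blacklozenge X$ and $X\to\blacksquare\Diamond X$. A proof is a sequence of formulae, and its *length* is the number of lines. *Size* always means the number of symbols.

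We use the following standard form of soundness and completeness [2]. In either system, $B$ is derivable from a finite set $H$ of hypotheses, with necessitation applicable to them, iff $B$ holds throughout every model throughout which $H$ holds.

A *Scott-Lemmon axiom* [16] is a scheme
$$G(h,i,j,k):\qquad \Diamond^h\Box^iX\to\Box^j\Diamond^kX .$$
Throughout, $\mathbf{SL}$ is a fixed finite set of such schemes, on which implicit constants may depend.

A *nested sequent* is a finite multiset of formulae in negation normal form and of structures $\circ\{\Delta\}$ and $\bullet\{\Delta\}$, where $\Delta$ is again a nested sequent. We write $\overline A$ for the normal form of $\neg A$, and we normalise formulae silently when they enter a sequent. The shallow calculus $\mathbf{SKt}$ of [9] has the following rules.

$$\frac{}{\Gamma,a,\overline a}\,id\qquad\frac{\Gamma,A\quad\Delta,\overline A}{\Gamma,\Delta}\,cut\qquad\frac{\Gamma,A\quad\Gamma,B}{\Gamma,A\wedge B}\,\wedge\qquad\frac{\Gamma,A,B}{\Gamma,A\vee B}\,\vee$$

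$$\frac{\Gamma,\Delta,\Delta}{\Gamma,\Delta}\,ctr\qquad\frac{\Gamma}{\Gamma,\Delta}\,wk\qquad\frac{\Gamma,\circ\{\Delta\}}{\bullet\{\Gamma\},\Delta}\,rf\qquad\frac{\Gamma,\bullet\{\Delta\}}{\circ\{\Gamma\},\Delta}\,rp$$

$$\frac{\Gamma,\circ\{A\}}{\Gamma,\Box A}\,\Box\qquad\frac{\Gamma,\bullet\{A\}}{\Gamma,\blacksquare A}\,\blacksquare\qquad\frac{\Gamma,\circ\{\Delta,A\}}{\Gamma,\circ\{\Delta\},\Diamond A}\,\Diamond\qquad\frac{\Gamma,\bullet\{\Delta,A\}}{\Gamma,\bullet\{\Delta\},\blacklozenge A}\,\blacklozenge$$

The calculus $\mathbf{SKt}+\mathbf{SL}$ adds, for each $G(h,i,j,k)\in\mathbf{SL}$, the rule
$$\frac{\Gamma,\circ^i\{\bullet^k\{\Delta\}\}}{\Gamma,\bullet^h\{\circ^j\{\Delta\}\}}\,sl .$$
It derives all axioms of $\mathbf{HKt}+\mathbf{SL}$ and admits cut elimination [9, Sections 3 and 5.1]. Derivations are trees. Their *height* is the number of sequents on a longest branch.

**Lemma 2.1.** *A proof in $\mathbf{HKt}+\mathbf{SL}$ of length $N$, with formulae of depth $O(N)$, translates into a derivation in $\mathbf{SKt}+\mathbf{SL}$ of height $O(N)$ and size $2^{O(N)}$, with formulae of depth $O(N)$.*

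*Proof.* An axiom instance is derived by substituting into a fixed derivation and deriving the resulting identity sequents, which takes height $O(N)$. Modus ponens takes two cuts and an auxiliary derivation of $A\wedge\overline B,\overline A,B$ of height $O(N)$. Necessitation takes a weakening, a residuation and a box rule. ∎

The next lemma is the usual unification argument [15].

**Lemma 2.2.** *If a modal formula has a proof of length $N$ in $\mathbf{HKt}+\mathbf{SL}$, then it is a substitution instance of a modal formula that has a proof of length $N$ with $O(N)$ distinct subformulae in all.*

*Proof.* Take a variable for each line. The justifications of the lines form a solvable unification problem of size $O(N)$. Its most general unifier has $O(N)$ distinct subterms. Reading the remaining variables as atoms gives a proof of which the original is an instance. Its last line is modal because it has a modal instance. ∎

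## 3. Separation for the shallow calculi

### 3.1. Derivations with modal cuts

We view a sequent as a tree with directed edges, running from a node to each of its $\circ$-children and to a node from each of its $\bullet$-children. The rules $rf$ and $rp$ change only the choice of root [5].

**Definition 3.1.** Suppose that each edge of a sequent carries a modal formula. An edge carrying $C$ *contributes* $\Box C$ to its source and $\neg C$ to its target. The *clause* of a node is the disjunction of its formulae and of the contributions it receives. The assignment is an *$H$-certificate* if every clause is derivable from $H$ in $\mathbf{HK}$.

**Theorem 3.2 (Separation).** *Let $\Pi$ be a derivation of a modal formula $A$ in $\mathbf{SKt}+\mathbf{SL}$, with only modal cut formulae and with $m$ applications of $sl$. Then $A$ has a proof in $\mathbf{HK}+\mathbf{SL}$ that uses at most $m$ distinct instances of $\mathbf{SL}$ and has length polynomial in the size of $\Pi$.*

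*Proof.* Every formula in $\Pi$ is modal. By induction on $\Pi$, we give each sequent an $H$-certificate, where $H$ gains one axiom instance at each application of $sl$. The only clause of the end-sequent is $A$.

*Rules $rf$, $rp$, $\vee$ and $cut$.* Keep the formulae on all edges. The new clauses follow propositionally from the old ones.

*Rules $id$ and $wk$.* Put $\top$ on each new edge directed towards the root, and $\bot$ on each new edge directed away from it. The clause of each new non-root node then contains $\Box\top$ or $\neg\bot$. The root clause is a tautology or a weakening of the old one.

*Rules $\wedge$ and $ctr$.* Here two copies of a tree are identified. If the two copies of an edge carry $C$ and $C'$, use $C\wedge C'$ when the edge is directed towards the root, and $C\vee C'$ otherwise. At the endpoint nearer the root, each old contribution implies the new one. At the other endpoint, the conjunction of the two old contributions implies the new one. A non-root node is the farther endpoint of exactly one edge, so its two old clauses together imply its new clause. The root is the nearer endpoint of all its edges, so its new clause follows as well.

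*Rule $\Box$.* If the edge to $\circ\{B\}$ carries $C$, then the clause of that leaf is $B\vee\neg C$. Hence $\Box C\to\Box B$ is derivable, and we may delete the edge.

*Rule $\Diamond$, introducing $\Diamond B$.* Replace the formula $C$ on the active edge by $C\wedge\neg B$. The clause of the child is unchanged up to equivalence. At the root use $\Box C\to\Box(C\wedge\neg B)\vee\Diamond B$.

*Rule $sl$.* Let $x$ and $y$ be the roots of $\Gamma$ and $\Delta$. Let $\alpha$ be the part of the clause of $x$ that comes from $\Gamma$, and $\beta$ the part of the clause of $y$ that comes from $\Delta$. In the premise, a directed path of length $i$ from $x$ meets one of length $k$ from $y$. Let $C$ be the formula on the last edge of the first path, or $\neg\alpha$ if $i=0$. Chaining the clauses along these paths gives
$$H\vdash\alpha\vee\Box^iC\qquad\text{and}\qquad H\vdash\beta\vee\Box^k\neg C.$$
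With $E=\neg\Box^iC$ and $E'=\Diamond^kC$, these say $\alpha\vee\neg E$ and $\beta\vee\neg E'$.

In the conclusion, a node $z$ has a directed path of length $h$ to $x$ and one of length $j$ to $y$. Put $\Box^{h-1}E,\dots,\Box E,E$ on the first and $\Box^{j-1}E',\dots,\Box E',E'$ on the second. Add to $H$ the instance of $G(h,i,j,k)$ for $C$, which is equivalent to $\Box^hE\vee\Box^jE'$. This yields the clause of $z$; if $h=0$ or $j=0$, we also use $\alpha\vee\neg E$ or $\beta\vee\neg E'$. The other clauses are immediate.

In each case the new clauses are obtained in a number of lines polynomial in the size of the sequents involved. ∎

### 3.2. Arbitrary proofs

**Lemma 3.3.** *There is a constant $c\ge2$ such that, for $f(h)=c^{2^h}$, a derivation of height $h$ whose cut formulae have depth at most $d$ can be turned into a cut-free derivation of height at most $f^{d+1}(h)$.*

*Proof.* We count the steps in the procedure of [9, Section 3.2]. Consider a cut on $C$ between derivations $\Psi_1$ of $\Gamma,\overline C$ and $\Psi_2$ of $\Delta,C$, with heights $h_1,h_2$ and only cuts of smaller depth.

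If $C$ is a literal, the procedure grafts one derivation onto leaves of the other. This gives height at most $h_1+h_2$ and no new cuts. Otherwise it replaces the ancestors of $C$ in $\Psi_2$ by $\Gamma$, and repairs each inference that introduced $C$ by inserting a substituted copy of $\Psi_1$. In that copy, each inference that introduced $\overline C$ becomes a bounded number of inferences, with cuts only on immediate subformulae of $C$. In both cases the new height is at most $ch_1h_2$, for a suitable $c$.

Removing all cuts of maximal depth from the top down therefore takes height $h$ to at most $g(h)$, where $g(1)=1$ and $g(h+1)=c\,g(h)^2$. We have $g(h)\le f(h)$, and $d+1$ rounds suffice. ∎

**Theorem 3.4.** *For every finite set $\mathbf{SL}$ of Scott-Lemmon axioms, $\mathrm{cost}_{\mathbf{SL}}(N)\le\mathrm{tow}(O(N))$.*

*Proof.* Substitution preserves the length of a proof, so by Lemma 2.2 we may assume that all formulae have depth $O(N)$. Lemmas 2.1 and 3.3 give a cut-free derivation of height $\mathrm{tow}(O(N))$. Its end-sequent has size $2^{O(N)}$, and each premise is at most twice as large as its conclusion, plus a constant. So its size is also $\mathrm{tow}(O(N))$. Now apply Theorem 3.2. ∎

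For some axioms this bound is far too generous, as elimination of types [2, Chapter 6] shows.

**Proposition 3.5.** *For the single axiom $\Box X\to\Box^j\Diamond X$ with $j\le1$, the cost is at most $2^{O(N)}$.*

*Proof.* By Lemma 2.2 we may assume that the theorem $A$ has $O(N)$ subformulae. A *type* is a propositionally consistent conjunction containing each of them or its negation. We maintain a set $T$ of types and a relation $E$ on $T$, together with modal proofs of $\bigvee T$ and of $s\to\Box\bigvee E(s)$ for $s\in T$. Initially $T$ contains all types, and $sEt$ holds iff $t$ contains $B$ whenever $s$ contains $\Box B$.

Delete $s$ if it contains some $\neg\Box B$ and no member of $E(s)$ contains $\neg B$. If $j=0$, also delete $s$ when $E(s)$ is empty. If $j=1$, delete an edge $(s,t)$ when $E(s)\cap E(t)=\emptyset$. This last step is justified by taking $C=\bigvee E(s)$: the axiom gives $s\to\Box\Diamond C$, while $t\to\Box\neg C$.

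There are $2^{O(N)}$ deletions, each costing $2^{O(N)}$ lines. At the end, $(T,E)$ validates the axiom and each type is true at itself. By soundness every remaining type contains $A$, so $A$ follows from $\bigvee T$. ∎

## 4. Long pointer sequences

### 4.1. Interactions

The following is a form of Coquand's interaction sequences [7]. Their tower-like growth is known [6]; we include a short proof of the version we need.

**Definition 4.1.** An *interaction* of length $\ell$ is a function $\pi$ on $\{1,\dots,\ell\}$ such that $\pi(1)=0$ and $\pi(k+1)+1\in V(k)$ for $1\le k<\ell$. Here the *views* are given by $V(0)=\emptyset$ and $V(k)=\{k\}\cup V(\pi(k))$.

Thus $\pi(k)<k$. An interaction ending at $k$ is extended by *calling* some $i\in V(k)$, that is, by setting $\pi(k+1)=i-1$.

**Lemma 4.2.** *For each $n\ge1$ there is an interaction of length greater than $\mathrm{tow}(n)$ whose views have at most $3n+1$ elements.*

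*Proof.* Take an interaction of length $\ell$ with views of size at most $q$. We prove the following by induction on $i$, for $1\le i\le\ell$. If an extension ends at $k$, with $i\in V(k)$ and $|V(k)|\le q+2$, then we can append at least $2^i$ positions, with views of size at most $q+3$, so that the last one has $\pi$-value $k$.

First call $i$. The new position $k_0=k+1$ has view $\{k_0\}\cup V(i-1)$, of size at most $q+1$. If $i>1$, apply the induction hypothesis for $i-1$ twice. This leads to $k_1$ with $\pi(k_1)=k_0$ and $|V(k_1)|\le q+2$, and then to $k_2$ with $\pi(k_2)=k_1$. Whether or not $i>1$, the position $k_0$ belongs to the current view. Calling it gives a position with $\pi$-value $k$, as required.

Taking $i=k=\ell$ gives an interaction of length at least $\ell+2^\ell$ with views of size at most $q+3$. Start with $\ell=q=1$ and repeat $n$ times. ∎

### 4.2. Runs

A call can reach arbitrarily far into a view, whereas a modal axiom reaches only a bounded distance. We therefore break calls into small steps. We also add a final phase that rewinds the whole sequence.

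**Definition 4.3.** A *run* consists of *cells* $0,\dots,L$. Each cell has a *kind*, and each $t\ge1$ has a *pointer* $p(t)<t$. Cell $0$ has kind $\mathsf{org}$. Cells of kind $\mathsf{back}$, $\mathsf{skip}$ or $\mathsf{stop}$ are *walkers*. Walkers and $\mathsf{rew}$ cells are *active*. The cells must obey the following table, whose last two columns apply when $t<L$.

| kind of $t$ | kind of $p(t)$ | $p(t+1)$ | kind of $t+1$ |
|---|---|---|---|
| $\mathsf{org}$ | (no pointer) | $t$ | $\mathsf{mark}$ |
| $\mathsf{mark}$ | any | $t$ | walker or $\mathsf{rew}$ |
| $\mathsf{back}$ | walker | $p(t)-1$ | walker |
| $\mathsf{skip}$ | $\mathsf{mark}$ | $p(p(t))$ | walker |
| $\mathsf{stop}$ | $\mathsf{mark}$ | $p(t)-1$ | $\mathsf{mark}$ |
| $\mathsf{rew}$ | not $\mathsf{org}$ | $p(t)-1$ | $\mathsf{rew}$ |

The *parents* of $t\ge1$ are $t-1$ and $p(t)$, which may coincide.

Two facts follow from the table. If $t<L$ is active, then $p(t+1)$ is a parent of $p(t)$, so $p(t+1)<t$. Also, by induction, $t$ and $p(t)$ always have opposite parity.

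**Lemma 4.4.** *For each $n\ge1$ there are a run and a number $u\ge2\,\mathrm{tow}(n)+2$ such that:*

1. *$L=2u-2$, the $\mathsf{rew}$ cells are $u,\dots,L$, and all pointers are less than $u$;*
2. *for $t<u$, the chain $t,p(t),p(p(t)),\dots,0$ has at most $6n+3$ cells.*

*Proof.* Let $\pi$ be the interaction of Lemma 4.2 and let $\ell$ be its length. We create marks $1=m_1<\dots<m_\ell$. For $1\le k<\ell$, *block $k$* is the non-empty sequence of walkers between $m_k$ and $m_{k+1}$. Block $0$ is the cell $0$. We maintain that $p(m_k)$ is the last cell of block $\pi(k)$.

To build block $k$, let $i=\pi(k+1)+1\in V(k)$. The first cell points to $m_k$. Suppose that the current cell points to $m_l$, where $l\in V(k)$ and $l>i$. Make it a $\mathsf{skip}$. Then $\pi(l)\ge i$, and the table forces $\mathsf{back}$ cells that point to the cells of block $\pi(l)$ in reverse order, followed by a cell pointing to $m_{\pi(l)}$. When the current cell points to $m_i$, make it a $\mathsf{stop}$. The next cell is $m_{k+1}$, and it points to the last cell of block $i-1=\pi(k+1)$.

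Finally put $u=m_\ell+1\ge2\ell$, and append $\mathsf{rew}$ cells with $p(u+r)=u-1-r$ for $0\le r\le u-2$. This gives (1).

For (2), give $m_k$ the rank $2|V(k)|-1$ and the cells of block $k$ the rank $2|V(k)|$. Pointers strictly decrease rank, and ranks lie between $0$ and $6n+2$. ∎

Fix this run. Our formulae must be able to pick out $p(t+1)$ among the cells near $t$. Call two cells *close* if they are equal, or are parents of a common cell, or one is a grandparent of the other, or one of them is $u-1$ or a parent of $u-1$.

**Lemma 4.5.** *The cells have a colouring $c$ with $2729$ colours such that:*

1. *distinct parents of a cell have distinct colours;*
2. *if $t<L$ is active, $x$ is close to $t$ and $c(x)=c(p(t+1))$, then $x=p(t+1)$.*

*Proof.* Say that $x$ *reaches* $y$ if $y$ is obtained from $x$ by at most five applications of the partial maps $z\mapsto z+1$, $z\mapsto z-1$, $z\mapsto p(z)$ and $z\mapsto u$. Each cell reaches at most $4+\dots+4^5=1364$ others. So every subgraph of the associated undirected graph has a vertex of degree at most $2728$, and the graph has a proper colouring with $2729$ colours.

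Since $z-1$ reaches $p(z)$, we have (1). For (2), put $y=p(t+1)$. It suffices to show that $x$ and $y$ are equal or that one reaches the other.

- If $x$ is $u-1$ or a parent of it, then every cell reaches $x$. If $t$ is such a cell, then every cell reaches $y$.
- If $t$ is $x$, or $x+2$, or a grandparent of $x$, then $x$ reaches $y$.
- If $x$ and $t$ are the distinct parents of a cell, then either $x=y$, or $t=p(x+1)$ and $x$ reaches $y$.
- If $x$ is a parent of $p(t)$, then so is $y$, and we argue as for (1).
- The remaining case is $x=p(t-1)$. If $t-1$ is a mark, then $p(t)=t-1$ and the previous case applies. If $t-1$ is active, then $y$ is a grandparent of $x$. ∎

## 5. Modal formulae with short tense proofs

For the rest of the paper fix $j\ge3$. Write $\mathrm{Ax}(C)$ for $\Box C\to\Box^j\Diamond C$, and $\mathrm{Ax}$ for this scheme, which is $G(0,1,j,1)$. Its frame condition says that $x$ and $y$ have a common successor whenever $xR^jy$.

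A cell will be represented by a path of length $1$ or $j-1$, the two lengths alternating. Every grandparent of a cell is then at distance $j$ from it. The axiom supplies a common successor of the two, and this successor begins the next cell.

### 5.1. The formulae

A *label* $\sigma$ consists of a kind, a length $|\sigma|\in\{1,j-1\}$, and four colours $\mathrm{own}(\sigma)$, $\mathrm{pre}(\sigma)$, $\mathrm{ptr}(\sigma)$, $\mathrm{aim}(\sigma)$. For a cell $t$, these are meant to be the colours of $t$, $t-1$, $p(t)$ and, if $t$ is active, $p(t+1)$. A label is *short* if its length is $1$, and *long* otherwise. The set of labels does not depend on $n$.

**Definition 5.1.** The following relations hold only when $|\sigma|+|\rho|=j$.

- $\rho$ *follows* $\sigma$ if $\mathrm{pre}(\rho)=\mathrm{own}(\sigma)$.
- $\rho$ *points to* $\sigma$ if $\mathrm{ptr}(\rho)=\mathrm{own}(\sigma)$, the kinds of $\rho$ and $\sigma$ fit the first two columns of the table, and moreover $\mathrm{aim}(\rho)=\mathrm{ptr}(\sigma)$ when $\rho$ is a $\mathsf{skip}$, and $\mathrm{aim}(\rho)=\mathrm{pre}(\sigma)$ when $\rho$ has any other active kind.

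Represent the labels by pairwise inconsistent conjunctions of literals, leaving some truth assignment unused. A world thus has at most one label. We use the names of kinds, and $\mathsf{walker}$, $\mathsf{short}$ and $\mathsf{long}$, for the corresponding disjunctions of labels. Take a further atom $\sigma'$ for each label $\sigma$, and one more atom $e$.

In any model, let $x$ and $z$ have labels $\sigma$ and $\rho$, and suppose that $xR^{|\rho|}z$. We write $x\prec z$ if $\rho$ follows $\sigma$, and $x\lhd z$ if $\rho$ points to $\sigma$. The box of $\lhd$ is modally definable:
$$[\lhd]X=\bigwedge_{\rho\text{ points to }\sigma}\bigl(\sigma\to\Box^{|\rho|}(\rho\to X)\bigr).$$
The box of $\prec$ is defined in the same way, and so are the converse modalities, using $\blacksquare$.

Let $D_{\sigma,\tau}$ be the disjunction of the labels that point to $\sigma$, follow $\tau$, and have a kind that the table allows after the kind of $\tau$. All these labels have length $j-|\tau|$. Put
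$$\mathit{Next}_{\sigma,\tau}=\begin{cases}\Box(e\to\Diamond^{j-3}D_{\sigma,\tau})&\text{if $\tau$ is a short $\mathsf{rew}$ label,}\\ \Diamond^{j-|\tau|-1}D_{\sigma,\tau}&\text{otherwise.}\end{cases}$$
The formula $\mathit{Step}$ is the conjunction of:

- **(S1)** $\sigma\to\Box\sigma'$, for all $\sigma$;
- **(S2)** $\tau\to\Box(\sigma'\to\mathit{Next}_{\sigma,\tau})$, for all active $\tau$ and all $\sigma$ with $\mathrm{own}(\sigma)=\mathrm{aim}(\tau)$.

After a short $\mathsf{rew}$ cell, the run is forced to continue only if something supplies an $e$-world. That is the task of a world satisfying
$$\mathit{Spy}=\Box e\wedge\Box^{j-2}\mathit{Step}\wedge\Box^{j-1}\mathit{Step}.$$
The formula $\mathit{Prog}$ is the conjunction of $\mathit{Step}$ with:

- **(S3)** $\tau\to\Diamond^{j-|\tau|}(\mathsf{walker}\wedge D_{\tau,\tau})\vee\Diamond\bigl(\mathit{Spy}\wedge\Diamond^{j-2}(\mathsf{rew}\wedge\mathsf{long}\wedge D_{\tau,\tau})\bigr)$, for all $\tau$ of kind $\mathsf{mark}$;
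- **(S4)** $\tau\to\Diamond^{j-|\tau|}D_{\tau,\tau}$, for all $\tau$ of kind $\mathsf{org}$.

Finally, with $d=6n+3$, define
$$F_0=\bot,\qquad F_{r+1}=\mathit{Prog}\wedge[\lhd](\mathsf{rew}\vee F_r),\qquad A_n=\neg(\mathsf{org}\wedge F_d).$$
The formula $A_n$ is modal and has depth $O(n)$ and size $2^{O(n)}$. Its atoms do not depend on $n$.

### 5.2. The tense proof

The rewinding cells that a spy controls are described by the tense formula
$$W=\mathsf{rew}\wedge\bigl((\mathsf{long}\wedge\blacklozenge^{j-2}\mathit{Spy})\vee(\mathsf{short}\wedge\blacklozenge^{j-1}\mathit{Spy})\bigr).$$
Note that $W$ implies $\mathit{Step}$. The next lemma performs one step of a run, using a fixed number of axiom instances.

**Lemma 5.2.** *Suppose that $X\to\mathit{Step}$, $\mathrm{Ax}(\blacklozenge\mathit{Spy})$, and $\mathrm{Ax}(\blacklozenge(\sigma\wedge X))$ for each label $\sigma$, hold throughout a model. Let $y$ satisfy $\mathsf{walker}\wedge\mathit{Step}$ or $W$, and let $x\lhd y$. Let $g\Vdash X$, with $g\lhd x$ if $y$ is a $\mathsf{skip}$ and $g\prec x$ otherwise.*

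*Then there are worlds $z$ and $g'\Vdash X$ such that $y\prec z$, $g'\lhd z$, and the kind of $z$ is allowed after that of $y$. If $y\Vdash W$, then $z$ can be chosen to satisfy $W$.*

*Proof.* Let $\sigma$ and $\tau$ be the labels of $g$ and $y$. By Definition 5.1, $\mathrm{own}(\sigma)=\mathrm{aim}(\tau)$ and $gR^jy$. Since $g\Vdash\Box\blacklozenge(\sigma\wedge X)$, the axiom gives a successor $a$ of $y$ with a predecessor $g'\Vdash\sigma\wedge X$. By (S1) at $g'$ and (S2) at $y$, we have $a\Vdash\mathit{Next}_{\sigma,\tau}$.

Any $z\Vdash D_{\sigma,\tau}$ with $aR^{j-|\tau|-1}z$ satisfies the first conclusion. Unless $y$ is a short $\mathsf{rew}$, the formula $\mathit{Next}_{\sigma,\tau}$ provides such a $z$ directly. If $y$ is a long $\mathsf{rew}$, then $z=a$ is a short $\mathsf{rew}$ satisfying $\blacklozenge^{j-1}\mathit{Spy}$, so $z\Vdash W$.

If $y$ is a short $\mathsf{rew}$, then $sR^ja$ for some $s\Vdash\mathit{Spy}$. By $\mathrm{Ax}(\blacklozenge\mathit{Spy})$ at $s$, some successor of $a$ satisfies $\blacklozenge\mathit{Spy}$. That successor satisfies $e$, and hence $\Diamond^{j-3}D_{\sigma,\tau}$. This gives $z$, which is a long $\mathsf{rew}$ satisfying $\blacklozenge^{j-2}\mathit{Spy}$. ∎

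**Theorem 5.3.** *The formula $A_n$ has a proof in $\mathbf{HKt}+\mathrm{Ax}$ of length $O(n)$, with formulae of depth $O(n)$.*

*Proof.* Define
$$\mathit{Live}=F_d\wedge[\lhd]\neg W,\qquad U_0=\top,\qquad U_{r+1}=[\lhd](\mathit{Live}\wedge\mathsf{walker}\to\neg U_r),$$
and put $\mathit{Good}=\mathit{Live}\wedge U_d$. We call worlds *live* and *good* accordingly. We first argue in an arbitrary model in which the instances required by our uses of Lemma 5.2 hold everywhere. Afterwards we count lines. Below, $0\le r\le d$.

**Claim $1_r$.** $F_r\to F_{r+1}$ holds everywhere.

**Claim $2_r$.** $F_r\to(U_r\leftrightarrow U_{r+1})$ holds everywhere.

Both are trivial for $r=0$. The first passes to $r+1$ by monotonicity. The second does so because a walker $y$ satisfies $F_r$ whenever $x\lhd y$ and $x\Vdash F_{r+1}$.

By Claim $1_d$, the formula $F_d$ implies $\mathit{Prog}$, and it passes along $\lhd$ to worlds that are not $\mathsf{rew}$. By Claim $2_d$,
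$$\text{a live world $x$ is good iff there is no good walker $y$ with $x\lhd y$.}\tag{$*$}$$

**Claim 3.** If $g$ is live, $g\prec x$ and $x\Vdash F_d$, then $x$ is live.

Otherwise $x\lhd y$ for some $y\Vdash W$. Lemma 5.2 with $X=\mathit{Live}$ gives $g'\lhd z$ with $g'$ live and $z\Vdash W$, a contradiction.

Consequently, when Lemma 5.2 is applied to a live walker $y$ and a formula $X$ that implies $\mathit{Live}$, the resulting $z$ is live. Indeed, $z$ is not $\mathsf{rew}$, so it inherits $F_d$ from $g'$, and Claim 3 applies to $y\prec z$.

**Claim $4_r$.** If $g\prec x$, both satisfy $F_r$, $g$ is good and $x$ is a live walker, then $x$ is good.

This is trivial for $r=0$. Suppose that $g,x$ refute Claim $4_{r+1}$. By $(*)$ there is a good walker $y$ with $x\lhd y$. It is a $\mathsf{back}$, because $x$ is a walker. Lemma 5.2 with $X=\mathit{Good}\wedge F_{r+1}$ gives a live walker $z$ and a world $g'\Vdash X$ with $y\prec z$ and $g'\lhd z$. Both $y$ and $z$ satisfy $F_r$, so $z$ is good by Claim $4_r$. This contradicts $(*)$ at $g'$.

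Live worlds satisfy $F_d$, so the condition on $F_r$ is automatic in Claim $4_d$.

**Claim $5_r$.** There is no live mark $x$ with good worlds $g\prec x$ and $g_1\lhd x$ such that $g$ and $x$ satisfy $F_r$.

Again this is trivial for $r=0$. Suppose that $x,g,g_1$ refute Claim $5_{r+1}$, and apply (S3) at $x$. Its second disjunct would give $x\lhd z$ with $z\Vdash W$, which is impossible since $x$ is live. So there is a walker $z_0$ with $x\prec z_0$ and $x\lhd z_0$, and $z_0$ is live by Claim 3. If $x$ were good, then $z_0$ would be good by Claim $4_d$, contrary to $(*)$. Hence $x$ is not good, and there is a good walker $y$ with $x\lhd y$. It is a $\mathsf{skip}$ or a $\mathsf{stop}$.

- If $y$ is a $\mathsf{skip}$, apply Lemma 5.2 to $g_1$ with $X=\mathit{Good}$. We get a live walker $z$ and a good $g'$ with $y\prec z$ and $g'\lhd z$. By Claim $4_d$, $z$ is good, which contradicts $(*)$ at $g'$.
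- If $y$ is a $\mathsf{stop}$, apply Lemma 5.2 to $g$ with $X=\mathit{Good}\wedge F_{r+1}$. We get a live mark $z$ and a world $g'\Vdash X$ with $y\prec z$ and $g'\lhd z$. Both $y$ and $z$ satisfy $F_r$, which contradicts Claim $5_r$.

Now suppose that $o\Vdash\mathsf{org}\wedge F_d$. No active label points to an $\mathsf{org}$ label, so $o$ is live, and it is good by $(*)$. By (S4) there is a mark $x$ with $o\prec x$ and $o\lhd x$. It is live by Claim 3, contrary to Claim $5_d$. Thus $A_n$ holds everywhere.

It remains to count. Each claim says that a certain tense formula holds everywhere, since $\prec$, $\lhd$ and their converses have definable modalities. We made $O(n)$ deductions, each from a bounded number of earlier claims and instances of $\mathrm{Ax}$. None of them depends on the internal form of $F_d,U_d,F_r,U_r$, once the formulae with indices one or two higher are unfolded by their definitions. Replacing these four formulae by atoms therefore leaves a finite list of valid global consequences, independent of $n$ and $r$.

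By completeness, each consequence on the list has a fixed derivation in $\mathbf{HKt}$. Substituting back and concatenating gives a proof with $O(n)$ lines. Its formulae have depth $O(n)$ because the $F_r$ and $U_r$ do. ∎

## 6. A lower bound for modal proofs

We build $\mathrm{tow}(n)$ models that refute $A_n$. Each violates the frame condition at just one pair of worlds, and no modal instance of the axiom detects two of these violations.

Take the run and colouring of Section 4. Call a cell $t$ *long* if $t\equiv u\pmod2$, and *short* otherwise. Its label $\lambda(t)$ records its kind and length, and has
$$\mathrm{own}=c(t),\qquad\mathrm{pre}=c(t-1),\qquad\mathrm{ptr}=c(p(t)).$$
Its aim is $c(p(p(t)))$ for a $\mathsf{skip}$, and $c(p(t)-1)$ for the other active kinds. Components left undefined are arbitrary. For $t\ge1$, the label $\lambda(t)$ follows $\lambda(t-1)$ and points to $\lambda(p(t))$; the lengths fit because both parents have parity opposite to $t$. For active $t<L$, the aim is $c(p(t+1))$.

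For $0\le i<\mathrm{tow}(n)$, the model $\mathcal M_i$ is defined as follows.

*Main worlds.* There is a world $b_0$. Each cell $t\ge1$ has a path $w_{t,1}R\cdots Rw_{t,|\lambda(t)|}$, whose first world we call $a_t$ and whose last we call $b_t$. These coincide exactly when $t$ is short. We put $b_xRa_t$ for each parent $x$ of $t$. The world $b_t$ has label $\lambda(t)$, and no other world has a label. Among main worlds, $e$ holds everywhere, and $\sigma'$ holds just at those $a_t$ for which $\sigma$ is the label of a parent of $t$.

*Spy edges.* We add $a_uRw_{v,2}$ for $v=u+2,u+4,\dots,u+2i$. Only these edges depend on $i$.

*Sinks.* For each set of atoms among $e$ and the $\sigma'$, there is an unlabelled *sink* at which exactly those of these atoms hold. Each sink sees all sinks and nothing else. Main worlds see sinks as follows.

- For $t<L$, the world $b_t$ sees the sinks that contain $\lambda(t)'$ and, if $t$ is active, contain no $\sigma'$ with $\mathrm{own}(\sigma)=\mathrm{aim}(\lambda(t))$.
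- The world $a_u$ sees the sinks containing $e$. For long $t>u$, the world $a_t$ sees those not containing $e$.
- Every other main world, including $b_L$, sees all sinks.

Note that $u+2i+2\le L$, by Lemma 4.4.

**Lemma 6.1.** *In $\mathcal M_i$, the formula $A_n$ is false at $b_0$.*

*Proof.* We first show that $\mathit{Step}$ holds everywhere except possibly at $b_L$. It is vacuous at unlabelled worlds, and (S1) holds at $b_t$ for $t<L$ by construction.

For (S2), let $t<L$ be active, with label $\tau$. Suppose that a successor of $b_t$ satisfies $\sigma'$, where $\mathrm{own}(\sigma)=\mathrm{aim}(\tau)$. This successor is not a sink. So it is some $a_z$, where $t$ and a cell $x$ with label $\sigma$ are parents of $z$. By Lemma 4.5(2), $x=p(t+1)<t$. Hence $t$ is the larger parent, $z=t+1$, and $b_z\Vdash D_{\sigma,\tau}$. It follows that $a_z\Vdash\mathit{Next}_{\sigma,\tau}$. When $t$ is a short $\mathsf{rew}$, this uses the fact that $w_{z,2}$ is the only successor of $a_z$ satisfying $e$.

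All successors of $a_u$ satisfy $e$. No pointer leads to a $\mathsf{rew}$ cell, so the labelled worlds reached from $a_u$ in $j-2$ or $j-1$ steps are the $b_v$ with $u\le v\le u+2i+1<L$. Thus $a_u\Vdash\mathit{Spy}$. The table now gives (S3) and (S4), the second disjunct of (S3) being used at $b_{u-1}$. So $b_t\Vdash\mathit{Prog}$ for all $t<u$.

If $b_x\lhd b_z$ and $z<u$, then $x$ is a parent of $z$ with the colour of $p(z)$. By Lemma 4.5(1), $x=p(z)$. By induction on $r$, for $x<u$ we get $b_x\Vdash F_r$ whenever every pointer chain from a cell below $u$ to $x$ has at most $r$ cells. Lemma 4.4(2) therefore gives $b_0\Vdash F_d$. ∎

**Lemma 6.2.** *In $\mathcal M_i$, if $sR^js'$, then $s$ and $s'$ have a common successor, unless $s=a_u$ and $s'=a_{u+2i+2}$.*

*Proof.* Every world sees a sink. In particular $b_t$ sees $\{\lambda(t)'\}$, since by Lemma 4.5(2) no active $t<L$ aims at its own colour. This settles the case in which $s'$ is a sink.

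Otherwise the path consists of main worlds. Give level $0$ to $b_t$ for short $t$, and level $r$ to $w_{t,r}$ for long $t$. If cell $0$ is long, give $b_0$ level $j-1$. Every edge between main worlds raises the level by one modulo $j$, and either continues along the path of a cell or enters a later cell. So $s$ and $s'$ have the same level and belong to cells $x<t$.

*Levels $2,\dots,j-2$.* Both worlds see all sinks.

*Level $1$.* Here $s=a_x$ and $s'=a_t$, and they share a sink unless $x=u$. In that case $t\in\{u+2,u+4,\dots,u+2i+2\}$. For every value but the last, $w_{t,2}$ is a common successor.

*Levels $0$ and $j-1$.* Here $s=b_x$ and $s'=b_t$, and exactly one other labelled world lies on the path. If the path has no spy edge, then $x$ is a grandparent of $t$. Otherwise it passes through $a_u$, whose only predecessor is $b_{u-1}$, so $x$ is $u-1$ or a parent of $u-1$. In both cases $x$ and $t$ are close.

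If $t=L$, the two worlds share a sink. If $t<L$, they share the sink $\{\lambda(x)',\lambda(t)'\}$ unless one of $x,t$ is active and aims at the colour of one of $x,t$. Recall that $p(z+1)<z$ for active $z<L$. By Lemma 4.5(2), the only possibility is then $x=p(t+1)$, in which case $a_{t+1}$ is a common successor. ∎

**Lemma 6.3.** *Every proof of $A_n$ in $\mathbf{HK}+\mathrm{Ax}$ contains at least $\mathrm{tow}(n)$ distinct instances of $\mathrm{Ax}$.*

*Proof.* Let $C$ be modal. For long $v\ge u$, there is no $R$-path from $w_{v,2}$ to $a_u$. Hence the truth value of $C$ at $w_{v,2}$ is the same in all the models.

Suppose that $\mathrm{Ax}(C)$ fails somewhere in $\mathcal M_i$. By Lemma 6.2, $a_u\Vdash\Box C$ and $a_{u+2i+2}\Vdash\Box\neg C$. So $u+2i+2$ is the least long $v\ge u$ for which $C$ fails at $w_{v,2}$. This determines $i$. Each instance therefore fails in at most one model.

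If a proof had fewer than $\mathrm{tow}(n)$ instances, all of them would hold throughout some $\mathcal M_i$. By soundness so would $A_n$, contrary to Lemma 6.1. ∎

The first paragraph of this proof is where the absence of the past matters. The single tense instance $\mathrm{Ax}(\blacklozenge\mathit{Spy})$ fails in every $\mathcal M_i$.

**Theorem 6.4.** *For each fixed $j\ge3$, the axiom $\Box X\to\Box^j\Diamond X$ has $\mathrm{cost}_{\mathrm{Ax}}(N)=\mathrm{tow}(\Theta(N))$. Even in $\mathbf{HK}+\mathrm{Ax}$ with the substitution rule, every proof of $A_n$ has at least $\mathrm{tow}(n-1)$ lines.*

*Proof.* The upper bound is Theorem 3.4. The lower bound follows from Theorem 5.3 and Lemma 6.3. A proof of length $M$ with substitution unfolds into a tree with fewer than $2^M$ nodes. Pushing the substitutions to the leaves gives an ordinary proof with no more lines than that. For $A_n$ this forces $2^M\ge\mathrm{tow}(n)$. ∎

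**Corollary 6.5.** *Fix $j\ge3$, and extend $\mathbf{SKt}$ by the rule*
$$\frac{\Gamma,\circ\{\bullet\{\Delta\}\}}{\Gamma,\circ^j\{\Delta\}}.$$
*Then $A_n$ has a derivation of height $O(n)$ and size $2^{O(n)}$. Every derivation of $A_n$ with only modal cut formulae, and in particular every cut-free derivation, applies this rule at least $\mathrm{tow}(n)$ times.*

*Proof.* The first statement follows from Theorem 5.3 and Lemma 2.1, and the second from Theorem 3.2 and Lemma 6.3. ∎

## 7. Conclusion and related work

For finite sets of Scott-Lemmon axioms, the past structural connective can be removed with polynomially many lines. Removing past cut formulae can cost a tower of exponentials. For the axioms of Theorem 6.4, no procedure improves on the cut elimination of [9] by more than a constant factor in the height of the tower, measured against the height and cut depth of the input. The matching bounds on the cost count lines. Counted in symbols, our short proofs have size $2^{O(n)}$, so the gap is still non-elementary.

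*Related work.* Conservativity of $Kt+\mathbf{SL}$ over $K+\mathbf{SL}$ follows from the Kripke completeness of the latter [16]. Semantic arguments also give conservativity for wide classes of display calculi [10], but they give no bounds on proofs. The syntactic separation results of [9] concern cut-free deep calculi for $Kt$, for path axioms and for a few particular extensions. Our certificates use the directed-tree reading of sequents in [5], and resemble the interpolants for display-equivalent sequents in [4]. Lyon [17] gives polynomial translations between cut-free display proofs and a class of labelled proofs, all within the tense language.

Hrubeš [11] proved exponential lower bounds on the number of lines of Hilbert proofs in several modal logics. Jeřábek [12] showed that the substitution rule gives an exponential speed-up in transitive logics of unbounded branching, and related substitution proofs to extended Frege proofs in certain bimodal expansions. Those results cover standard logics such as $K4$ and $S4$, which our lower bound does not. However, a speed-up obtained by simulating substitution can be no more than exponential. Theorem 6.4 shows that the past can be non-elementarily stronger than substitution itself.

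In first-order logic, non-elementary lower bounds for cut elimination are due to Statman [20] and Orevkov [18]. Non-elementary speed-ups by conservative extensions, such as that of Gödel–Bernays over Zermelo–Fraenkel set theory, are surveyed in [19]. Our results are propositional counterparts of these, and our counting of instances is in the same spirit. Section 4 adapts interaction sequences [6, 7] and the pointer machines associated with them [8]. The use of one world to control distant ones is the spy-point idea of [3]. The cut elimination method that we measure goes back to Belnap [1].

*Future work.* Among the axioms $\Box X\to\Box^j\Diamond X$, we have left open whether the cost is elementary for $j=2$. Our construction needs two distinct worlds in a long cell, one to receive the pointer and one to receive the spy edge. We have also not determined the cost for confluence, or whether a decidable Scott-Lemmon logic can have non-elementary cost.
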